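\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ba}{\bm{a}}
\newcommand{\shr}{\operatorname{shr}}

\begin{document}

\begin{frontmatter}

\title{How far zero-determinant control must shrink the feasible region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero-determinant strategy forces the long-run average of a quantity $B$ to vanish.
It may also exclude outcomes which satisfy this relation, and one-dimensional transition probabilities have been proposed as a remedy for this shrinkage.
We determine how much shrinkage is unavoidable in finite repeated games without discounting.
We assume that the co-players have at least two joint actions, and that $B$ does not vanish identically on either of the two actions required for a zero-determinant strategy to exist.
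If $B$ is nonzero somewhere on each of three actions, every memory-one strategy controlling $B$ keeps the limit distribution a fixed distance away from some distribution satisfying the relation.
In a $3\times 2$ game, such strategies can lose almost all of the best fair payoff.
With memory two, the shrinkage can be made arbitrarily small, even by transitions which are one-dimensional in a suitable order of the actions.
Finally, for almost every $B$ and every fixed memory length $n\geq 2$, the least shrinkage among strategies whose expected cumulative error is at most $D$ is of exact order $1/D$ as $D\to\infty$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Press and Dyson found that a player of the repeated prisoner's dilemma can impose a linear relation on the average payoffs, whatever the opponent does \cite{PreDys2012}.
Such zero-determinant (ZD) strategies were later constructed for many players \cite{HWTN2014} and for general action spaces \cite{McAHau2016}.
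In a finite game, a ZD strategy controlling a nonzero quantity $B$ exists exactly when one action of the player makes $B$ nonnegative and another makes it nonpositive \cite{Ued2022b}.
It keeps the expected cumulative sum of $B$ bounded at all times \cite{Ued2026}.

ZD strategies recall only one round.
Versions with longer memory have been studied \cite{Ued2021,Ued2022c,GNH2024}, and much is known about which relations can be enforced.
In particular, Dimou and McAvoy proved for discounted games that every enforceable relation is enforced by a two-point reactive learning strategy, so that additional memory yields no additional relation \cite{DimMcA2025}.

Less is known about which outcomes remain available once a relation is enforced.
This matters to the controlling player: if she enforces equal payoffs, she wants the opponent to be able to reach the best equal payoff.
McAvoy and Hauert observed that strategies using only two actions reduce the feasible payoff region, and that deterministic strategies do better in a continuous donation game \cite{McAHau2016}.
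Ueda proved that ZD control can always be implemented by one-dimensional (nearest-neighbor) transitions on the whole action set, and suggested that this may avoid the shrinkage \cite{Ued2023}.
The feasible regions of memory-one strategies are understood in two-action games \cite{McANow2019}.
At the other extreme, the regions generated by algorithms with unrestricted memory were characterized by Arunachaleswaran, Collina and Schneider \cite{ACS2024}.
To our knowledge, the memory needed to avoid shrinkage has not been determined.

Here we determine it for finite games without discounting.
We assume that the co-players have at least two joint actions, and that $B$ is not identically zero on either action in the existence condition.
Shrinkage is measured on distributions of action profiles, and $D$ denotes a bound on the expected cumulative sum of $B$, valid from every initial history.
We obtain three results.
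\begin{itemize}
\item \emph{Memory one is insufficient.}
If $B$ is nonzero somewhere on each of three actions, the shrinkage is bounded below by a positive constant, however large $D$ is.
We find the exact closed convex hull of the outcomes that ZD strategies permit.
We also give games in which every fair memory-one strategy, ZD or not, leaves the players an arbitrarily small fraction of the best fair payoff.
\item \emph{Memory two suffices for arbitrarily small shrinkage.}
It achieves shrinkage $O(1/D)$.
One-dimensional memory-two strategies achieve $O(D^{-1/2})$ when the actions are suitably ordered.
\item \emph{No fixed longer memory improves the order $1/D$.}
This holds for almost every $B$.
For such $B$, no memory-$n$ strategy controlling $B$ has zero shrinkage.
\end{itemize}

Section \ref{sec:preliminaries} fixes the model and defines shrinkage.
Section \ref{sec:one} treats memory one and gives the examples.
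Section \ref{sec:two} contains the memory-two constructions, and Section \ref{sec:finite} the lower bound for every memory length.
We compare the results with earlier work in Section \ref{sec:discussion} and list the remaining questions in Section \ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Repeated games}
We fix one player of a finite game.
Her action set is $X=\{1,\dots,L\}$, and the set of joint actions of her co-players is $Y$.
An action profile is $\ba=(x,y)\in\mathcal{A}:=X\times Y$, and $s_j:\mathcal{A}\to\mathbb{R}$ is the payoff of player $j$.
For a distribution $\mu$ on $\mathcal{A}$, we put $\langle f\rangle_\mu:=\sum_{\ba}\mu(\ba)f(\ba)$.

The game is repeated with perfect monitoring, and the co-players may use arbitrary behavior strategies.
Let $P_t$ be the distribution of the profile $\ba^{(t)}$ in round $t$.
The \emph{limit distribution} is $P^*:=\lim_{T\to\infty}T^{-1}\sum_{t=1}^T P_t$, when it exists.
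The payoffs of the repeated game are then $\langle s_j\rangle_{P^*}$.

A \emph{memory-$n$ strategy} $\sigma$ consists of a rule for the first $n$ rounds and of probabilities $\sigma(k|w)$ of playing $k\in X$ when the last $n$ profiles are $w\in\mathcal{A}^n$.
It is \emph{one-dimensional} if the player's action changes by at most one in each round.
As in Ref.~\cite{Ued2023}, we may choose the numbering of the actions.

\subsection{Zero-determinant strategies}
A memory-one strategy is a \emph{ZD strategy} controlling $B:\mathcal{A}\to\mathbb{R}$ if there are coefficients $c_k$ with
\begin{align}
\sum_{k}c_k\,\sigma(k|x,y)-c_x=B(x,y)\qquad(\forall (x,y)\in\mathcal{A}).
\label{eq:ZD}
\end{align}
Usually $B$ is an affine combination of the payoffs.
We extend the notion of control to other strategies as follows.

\begin{definition}
The \emph{error} of a memory-$n$ strategy $\sigma$ is
\begin{align}
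D(\sigma):=\sup\left|\sum_{t=1}^T\mathbb{E}\left[B\left(\ba^{(t)}\right)\right]\right|.
\end{align}
The supremum is over all $T$, all strategies of the co-players, and all $w\in\mathcal{A}^n$ taken as the history preceding round $1$.
We say that $\sigma$ \emph{controls} $B$ if $D(\sigma)<\infty$.
\end{definition}

A strategy controlling $B$ enforces $\langle B\rangle_{P^*}=0$ exactly.
Summing Eq.~(\ref{eq:ZD}) over time shows that a ZD strategy has $D(\sigma)\leq\max_kc_k-\min_kc_k$ \cite{Ued2026}.
We also use Akin's lemma \cite{Aki2016,Ued2026}: for every memory-one strategy, the Press--Dyson vectors $\hat{T}_k(x,y):=\sigma(k|x,y)-\delta_{k,x}$ satisfy
\begin{align}
\langle\hat{T}_k\rangle_{P^*}=0\qquad(\forall k\in X).
\label{eq:Akin}
\end{align}

The following assumption is in force throughout the paper.
\begin{quote}
\textbf{(A)} $|Y|\geq2$, and $B(1,y)\geq0\geq B(L,y)$ for all $y\in Y$.
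Moreover, there are $y_1,y_L\in Y$ with $B(1,y_1)>0>B(L,y_L)$.
\end{quote}
The weak inequalities are the existence condition of Ref.~\cite{Ued2022b}.
We write $W$ for the largest value of $|B|$, and $b$ for its smallest nonzero value.
Constants implied by $O(\cdot)$ depend only on the matrix $B$.

\subsection{Feasible regions}
\begin{definition}
The \emph{feasible region} $F(\sigma)$ is the set of limit distributions which the co-players can produce against $\sigma$.
Let $S:=\{\mu:\langle B\rangle_\mu=0\}$.
The \emph{shrinkage} of a strategy $\sigma$ controlling $B$ is
\begin{align}
\shr(\sigma):=\max_{\mu\in S}\ \inf_{\nu\in F(\sigma)}\|\mu-\nu\|_1.
\end{align}
\end{definition}

We have $F(\sigma)\subseteq S$.
Small shrinkage implies that every payoff vector compatible with the relation can be approximately attained.

We call $(\ba^+,\ba^-)$ an \emph{opposite pair} if $B(\ba^+)\geq0\geq B(\ba^-)$ and these two values are not both zero.
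We always write $\ba^\pm=(x^\pm,y^\pm)$.
The unique element of $S$ supported on such a pair is
\begin{align}
v(\ba^+,\ba^-):=\frac{|B(\ba^-)|\,\delta_{\ba^+}+B(\ba^+)\,\delta_{\ba^-}}{B(\ba^+)+|B(\ba^-)|},
\end{align}
where $\delta_{\ba}$ is a point mass.
These distributions include every $\delta_{\ba}$ with $B(\ba)=0$.

\begin{lemma}
\label{lem:pairs}
The set $S$ is the convex hull of the distributions $v(\ba^+,\ba^-)$.
If $\nu\in S$ has mass $\epsilon$ outside an opposite pair, then $\|\nu-v(\ba^+,\ba^-)\|_1\leq4W\epsilon/b$.
\end{lemma}

\begin{proof}
For $\mu\in S$, the measure $\mu|B|$ has the same total on $\{B>0\}$ and on $\{B<0\}$.
Choose $f\geq0$ on $\{B>0\}\times\{B<0\}$ with these two restrictions as marginals.
Then
\begin{align}
\mu=\sum_{B(\ba)=0}\mu(\ba)\delta_{\ba}+\sum_{\ba^+,\ba^-}f(\ba^+,\ba^-)\left(\frac{\delta_{\ba^+}}{B(\ba^+)}+\frac{\delta_{\ba^-}}{|B(\ba^-)|}\right),
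\label{eq:transport}
\end{align}
which proves the first claim.

For the second, we have $\nu(\ba^+)+\nu(\ba^-)=1-\epsilon$ and $|\nu(\ba^+)B(\ba^+)+\nu(\ba^-)B(\ba^-)|\leq W\epsilon$.
With $v=v(\ba^+,\ba^-)$, this gives $|\nu(\ba^\pm)-v(\ba^\pm)|\leq\epsilon v(\ba^\pm)+W\epsilon/b$.
The distance is therefore at most $2\epsilon+2W\epsilon/b$.
\end{proof}

\section{Unavoidable shrinkage for memory-one strategies}
\label{sec:one}

\subsection{Main result}
The following theorem places no restriction on the transitions, so it covers the one-dimensional strategies of Ref.~\cite{Ued2023} for every order of the actions.

\begin{theorem}
\label{thm:one}
Assume (A).
\begin{enumerate}[(i)]
\item If $B(x,\cdot)$ is not identically zero for at least three actions $x$, then every memory-one strategy $\sigma$ controlling $B$ has $\shr(\sigma)\geq b/(4W)$.
\item The closed convex hull of the union of $F(\sigma)$, over all ZD strategies $\sigma$ controlling $B$, is the set of $\mu\in S$ such that
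\begin{align}
\sum_{y}\mu(x,y)|B(x,y)|\leq\frac12\langle|B|\rangle_\mu\qquad(\forall x\in X).
\label{eq:half}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first show that some $\hat{T}_k$ is not a multiple of $B$.
Suppose that $\hat{T}_k=\beta_kB$ for all $k$.
Recall that $\hat{T}_k(x,y)\geq0$ for $k\neq x$ and that $\sum_k\hat{T}_k=0$.
Evaluation at $(1,y_1)$ and $(L,y_L)$ gives $\beta_k=0$ for $1<k<L$, and hence $\beta_1=-\beta_L$.
By hypothesis, some $\ba=(x,y)$ with $1<x<L$ has $B(\ba)\neq0$.
Both $\beta_1B(\ba)$ and $\beta_LB(\ba)$ are nonnegative, so $\beta_1=\beta_L=0$.
Thus $\sigma$ always repeats its action, and $D(\sigma)=\infty$, a contradiction.

Subtracting a multiple of $B$ from a suitable $\hat{T}_k$, we obtain a function $g\neq0$ with $g(L,y_L)=0$.
By Eq.~(\ref{eq:Akin}), $\langle g\rangle_\nu=0$ for all $\nu\in F(\sigma)$.
Let $M$ be the maximum of $|\langle g\rangle_v|$ over the distributions $v=v(\ba^+,\ba^-)$.
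Then $|g|\leq M$ on $\{B=0\}$.
For $B(\ba^+)>0>B(\ba^-)$,
\begin{align}
\left|\frac{g(\ba^+)}{B(\ba^+)}+\frac{g(\ba^-)}{|B(\ba^-)|}\right|\leq M\left(\frac1{B(\ba^+)}+\frac1{|B(\ba^-)|}\right)\leq\frac{2M}{b}.
\end{align}
Taking $\ba^-=(L,y_L)$ gives $|g/B|\leq2M/b$ on $\{B>0\}$.
It follows that $|g/B|\leq4M/b$ on $\{B<0\}$.
Hence $0<\|g\|_\infty\leq4MW/b$.
For the maximizing $v$ and any $\nu\in F(\sigma)$,
\begin{align}
M=|\langle g\rangle_v-\langle g\rangle_\nu|\leq\frac{4MW}{b}\|v-\nu\|_1,
\end{align}
which proves (i).

(ii) Let $\sigma$ satisfy Eq.~(\ref{eq:ZD}), and fix $x$.
For a profile $\ba=(z,y)$, put
\begin{align}
Q(\ba):=\sum_k\hat{T}_k(\ba)|c_k-c_x|\geq|c_z+B(\ba)-c_x|-|c_z-c_x|,
\end{align}
where we used Jensen's inequality.
Thus $Q(\ba)\geq|B(\ba)|$ if $z=x$, and $Q(\ba)\geq-|B(\ba)|$ otherwise.
Since $\langle Q\rangle_\nu=0$ for $\nu\in F(\sigma)$, every such $\nu$ satisfies Eq.~(\ref{eq:half}).

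Conversely, let $\mu\in S$ satisfy Eq.~(\ref{eq:half}).
We use the supply--demand theorem \cite{Gal1957}: when total supply equals total demand, a transport along the edges of a bipartite graph exists if and only if no set of suppliers has more supply than its neighbors demand.
Join $\ba^+\in\{B>0\}$ to $\ba^-\in\{B<0\}$ when $x^+\neq x^-$, and take $\mu|B|$ as supplies and demands.
A set of suppliers involving two different actions of the player is adjacent to all of $\{B<0\}$.
For a set involving one action, the condition follows from Eq.~(\ref{eq:half}).
So $f$ in Eq.~(\ref{eq:transport}) can be supported on pairs with $x^+\neq x^-$.
It remains to approximate $v(\ba^+,\ba^-)$ for such pairs, and $\delta_{\ba}$ for $B(\ba)=0$.

Fix such a pair, and note that $x^+\neq L$ and $x^-\neq1$.
List the actions in an order beginning with $1,x^+$ and ending with $x^-,L$, omitting repetitions.
Let $c_k$ be $H$ times the position of $k$, where $H\geq W$.
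After a profile $(x,y)$, the player either stays or jumps, according to the following rules.
\begin{itemize}
\item If $B>0$, the jump is from $x^+$ to $x^-$, from $1\neq x^+$ to $x^+$, and from any other action to $L$.
\item If $B<0$, the jump is from $x^-$ to $x^+$, from $L\neq x^-$ to $x^-$, and from any other action to $1$.
\item If $B=0$, she stays.
\end{itemize}
A jump to $k$ has probability $B(x,y)/(c_k-c_x)\leq W/H$, so Eq.~(\ref{eq:ZD}) holds.
If $B(\ba)=0$, this strategy permits $\delta_{\ba}$ when started at the player's action in $\ba$.

Now start it at $x^+$.
Let the co-players play $y^+$ after $x^+$, $y^-$ after $x^-$, $y_1$ after $1\neq x^+$, and $y_L$ after $L\neq x^-$.
The play is a finite Markov chain, so $P^*$ exists.
Rounds immediately following a jump have frequency at most $W/H$.
In every other round with action $x^\pm$, the profile is $\ba^\pm$.
Consequently, jumps out of $\{x^+,x^-\}$ have frequency at most $(W/H)^2$.
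Each is followed by at most $1+H/b$ rounds outside this set on average.
The mass of $P^*$ outside $\{\ba^+,\ba^-\}$ is therefore $O(1/H)$.
Lemma \ref{lem:pairs} completes the proof as $H\to\infty$.
\end{proof}

By part (ii), the supremum of any player's payoff over all ZD strategies controlling $B$ and all responses is the value of a linear program.
Its constraints say that no single action may carry more than half of the average of $|B|$.

\subsection{Fair strategies in games with three actions}
\label{sec:example}
The shrinkage can be severe in terms of payoffs.
Let $X=\{1,2,3\}$, $Y=\{1,2\}$ and $0<\varepsilon<1/2$.
With rows indexed by $X$, define
\begin{align}
B=\begin{pmatrix}\varepsilon&\varepsilon\\1&-1\\-\varepsilon&-\varepsilon\end{pmatrix},\qquad
s_2=\begin{pmatrix}0&0\\1&1\\0&0\end{pmatrix},\qquad s_1=s_2+B.
\label{eq:example}
\end{align}
Controlling $B$ means enforcing equal payoffs.
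The distributions in $S$ yield every common payoff in $[0,1]$.

\begin{theorem}
\label{thm:example}
In the game (\ref{eq:example}), suppose that player $1$ controls $B$ with any memory-one strategy.
Then both payoffs are at most $2\varepsilon$ under every limit distribution.
\end{theorem}

\begin{proof}
We must bound the frequency of action $2$.
Let $V_T(\ba)$ be the largest expected sum of $B$ which the opponent can obtain in the $T$ rounds after $\ba$.
Since $|V_T|\leq D(\sigma)$, the averages $T^{-1}\sum_{t<T}V_t$ have a limit point $h$.
Averaging the dynamic programming inequalities gives
\begin{align}
h(\ba)\geq\sum_k\sigma(k|\ba)\,[B(k,y)+h(k,y)]\qquad(\forall\ba,\forall y).
\label{eq:h}
\end{align}
Let $X'$ be a minimal nonempty set of actions which the player never leaves, whatever the opponent does.
Against uniformly random play, the chain on $X'\times Y$ is irreducible, and its stationary average of $B$ is zero.
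Averaging Eq.~(\ref{eq:h}) over this chain shows that equality holds for all $\ba\in X'\times Y$ and all $y$.

Let $\xi$ and $\xi'$ be the mixed actions used after a maximizer and a minimizer of $h$ on $X'\times Y$, respectively.
By the equalities, $\xi$ makes the expectation of $B$ nonnegative for both $y$, and $\xi'$ makes it nonpositive.
Thus
\begin{align}
\xi_2\leq\varepsilon(\xi_1-\xi_3),\qquad\xi'_2\leq\varepsilon(\xi'_3-\xi'_1).
\label{eq:xi}
\end{align}
In particular $\xi_1>0$ and $\xi'_3>0$, so $X'$ contains $1$ and $3$.

Suppose that $X'=\{1,3\}$.
We have $\sigma(2|2,y)<1$ for both $y$, since otherwise $D(\sigma)=\infty$.
Action $2$ is therefore eventually abandoned forever, and its frequency is zero.

Suppose that $X'=X$, and put $d_k:=(B+h)(k,1)-(B+h)(k,2)$.
If $d=0$, equality in Eq.~(\ref{eq:h}) is Eq.~(\ref{eq:ZD}) with $c_k=-(B+h)(k,1)$.
Then Eq.~(\ref{eq:half}) bounds the frequency of action $2$ by $\varepsilon$.

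If $d\neq0$, all mixed actions $\zeta=\sigma(\cdot|\ba)$ satisfy $\sum_k\zeta_kd_k=0$.
They therefore lie on one line in the plane with coordinates $(\zeta_1-\zeta_3,\zeta_2)$.
If $\xi\neq\xi'$, this line passes through both points.
By Eq.~(\ref{eq:xi}), its slope has absolute value at most $\varepsilon$ and its intercept is at most $\varepsilon$.
Hence $\sigma(2|\ba)\leq2\varepsilon$ for all $\ba$.
If $\xi=\xi'$, equality in Eq.~(\ref{eq:h}) gives $\max h=\min h$.
Then $\sum_k\sigma(k|\ba)B(k,y)=0$ for both $y$, which forces $\sigma(2|\ba)=0$.
\end{proof}

A loss also occurs in potential games.
Replace the rows of $B$ in Eq.~(\ref{eq:example}) by $(2,0)$, $(1,-1)$ and $(0,-2)$.
Then $s_1-s_2$ is a function of $x$ plus a function of $y$, so the game has a potential, and $B$ is the quantity controlled in Theorem 2 of Ref.~\cite{Ued2023}.
By Theorem \ref{thm:one}(ii), the supremum of the common payoff under ZD strategies of player $1$ controlling $B$ is $2/3$.
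The best fair payoff is $1$.

\section{Arbitrarily small shrinkage with memory two}
\label{sec:two}

\subsection{Main result}
\begin{theorem}
\label{thm:two}
Assume (A).
There is a constant $C$, depending only on $B$, such that the following hold for every $D\geq C$.
\begin{enumerate}[(i)]
\item There is a memory-two strategy with $D(\sigma)\leq D$ and $\shr(\sigma)\leq C/D$.
\item For a suitable order of the actions, there is a one-dimensional memory-two strategy with $D(\sigma)\leq D$ and $\shr(\sigma)\leq C/\sqrt{D}$.
\end{enumerate}
\end{theorem}

A single strategy serves for all points of $S$.
In both games of Section \ref{sec:example}, a one-dimensional memory-two strategy thus enforces equal payoffs and permits a common payoff arbitrarily close to $1$.

The idea is as follows.
A ZD strategy records the expected sum of $B$ in the coefficient $c_x$ of its current action.
We let the coefficient depend also on the preceding profile, and we give it values near $-H$ and near $H$, with $H$ large.
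Near $-H$, the play can stay for a long time at any profile with $B>0$.
Near $H$, it can stay at any profile with $B<0$, even one with the same action of the player.
Rare switches between the two levels keep the record exact, and the co-players choose where to stay.

\subsection{Strategies with two phases}
In the rest of this section we rescale $B$ so that $W=1$.
We call an action $x$ \emph{positive} if $B(x,\cdot)\geq0$.
We call it \emph{negative} if $B(x,\cdot)\leq0$ and it is not positive, and \emph{indefinite} otherwise.
Keeping $1$ and $L$ at the ends, we order the actions so that $1,\dots,p$ are positive, $p+1,\dots,q-1$ are indefinite, and $q,\dots,L$ are negative.

Each profile $\ba=(x,y)$ receives a \emph{label} $\lambda(\ba)\in\{+,-\}$.
The label is $+$ if $x$ is positive, or if $x$ is indefinite and $B(\ba)\geq0$.
Otherwise it is $-$.
Thus $\lambda B\geq0$, and both labels occur with each indefinite action.

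A \emph{step} is a pair $(\ba,k)$ consisting of a profile and the player's next action.
Each construction assigns to every step a \emph{phase} $e(\ba,k)\in\{+,-\}$ and a \emph{rank} $r(\ba,k)\in[0,R]$.
A \emph{state} $(\ba',\ba)$ consists of the last two profiles, with $\ba'=(x',y')$ preceding $\ba=(x,y)$.
Its phase and rank are those of the step $(\ba',x)$.

For each state of phase $e$, we specify two moves.
The \emph{regular move} is a distribution over actions $k$ with $e(\ba,k)=e$, and we write $\bar r$ for the mean of $r(\ba,k)$ under it.
The \emph{switch} is one action $k^*$ with $e(\ba,k^*)=-e$.
We require that the \emph{slack}
\begin{align}
u:=r(\ba',x)+eB(\ba)-\bar r
\end{align}
lie in $[0,2]$.
For $H\geq2R+4$, the strategy $\sigma_H$ plays action $1$ in the first two rounds.
Afterwards it switches with probability
\begin{align}
\eta:=\frac{u}{2H-r(\ba,k^*)-\bar r}\in\left[\frac{u}{2H},\frac{2}{H}\right],
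\label{eq:eta}
\end{align}
and otherwise makes the regular move.

Put $c(\ba,k):=-e(\ba,k)\,[H-r(\ba,k)]$.
The regular move changes $c$ by $B(\ba)-eu$ on average, and the possibility of a switch adds $eu$.
Hence
\begin{align}
\sum_k c(\ba,k)\,\sigma_H(k|\ba',\ba)-c(\ba',x)=B(\ba).
\label{eq:ZD2}
\end{align}
This identity telescopes like Eq.~(\ref{eq:ZD}), and $|c|\leq H$, so $D(\sigma_H)\leq2H$.
We will take $H=D/2$.

In both constructions, every state $(\ba,\ba)$ has phase $\lambda(\ba)$, and its regular move is to stay.
For such strategies, shrinkage is bounded by a hitting time.

\begin{lemma}
\label{lem:hit}
Suppose that the following holds for every opposite pair with $\lambda(\ba^\pm)=\pm$.
The co-players can reach $Z:=\{(\ba^+,\ba^+),(\ba^-,\ba^-)\}$ in finite expected time from every state, and in expected time at most $\tau$ from every state resulting from a switch made in $Z$.
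If $\tau/H$ is sufficiently small, then $\shr(\sigma_H)=O(\tau/H)$.
\end{lemma}

\begin{proof}
Fix a pair, and let $J$ be the minimal expected time to reach $Z$, as a function of the state.
Outside $Z$, let the co-players choose a joint action minimizing the expectation of $J$ at the next state.
Then $J$ decreases by one in expectation.
In $Z$, let them repeat their action.
Then $J$ increases by at most $2\tau/H$ in expectation.
This rule is pure, so the co-players need no correlated randomization.

Every stationary distribution of the resulting chain therefore has mass at most $2\tau/H$ outside $Z$.
Its marginal $\nu$ on the last profile belongs to $S$, by Eq.~(\ref{eq:ZD2}).
Lemma \ref{lem:pairs} gives $\|\nu-v(\ba^+,\ba^-)\|_1=O(\tau/H)$.
One of the two profiles has weight at least $1/2$ in $v(\ba^+,\ba^-)$.
For small $\tau/H$, its state in $Z$ has positive mass under every stationary distribution.
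So there is only one recurrent class, and the limit distribution is the same $\nu$ from every initial state.

By Lemma \ref{lem:pairs}, any $\mu\in S$ is a convex combination $\sum_i\alpha_iv_i$ of distributions of pairs with these labels.
Indeed, a profile with $B=0$ can be paired with $(L,y_L)$ or $(1,y_1)$, according to its label.
For $m=1,2,\dots$, let the co-players use the rule for each $v_i$ in turn, for $\lfloor m\alpha_i\rfloor$ rounds.
The limit distribution is $\sum_i\alpha_i\nu_i$, which is within $O(\tau/H)$ of $\mu$.
\end{proof}

We describe moves and give arguments for phase $+$ only.
Phase $-$ is obtained by reflection: replace $x$ by $L+1-x$, reverse the signs of $B$, $\lambda$ and $e$, and interchange the words positive and negative.

\subsection{Unrestricted transitions}
\begin{proof}[Proof of Theorem \ref{thm:two}(i)]
Set $e(\ba,1)=+$, $e(\ba,L)=-$, and $e(\ba,k)=\lambda(\ba)$ for $1<k<L$.
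The rank is $0$ for $k\in\{1,L\}$ and $1$ otherwise.
In a state of phase $+$ we have $x\neq L$.
The switch is to $L$, and the regular move is as follows.
\begin{itemize}
\item Let $1<x<L$.
The player stays if $\lambda(\ba)=+$ and either $x\neq x'$ or $y=y'$, with slack $B(\ba)$.
Otherwise she goes to $1$, with slack $1+B(\ba)$.
\item Let $x=1$.
If $y=y'$, she stays, with slack $B(\ba)$.
If $y\neq y'$, she goes to each of $2,\dots,L-1$ with probability $B(\ba)/L$ and stays with the remaining probability, with slack $2B(\ba)/L$.
\end{itemize}
All these steps have phase $+$, and all slacks lie in $[0,2]$.
At $x=1$, the regular move stays with probability at least $2/L$.

Consider any state of phase $+$, and suppose that no switch occurs.
By changing their action, the co-players bring the player to action $1$ within two rounds.
Next they play an action different from $y_1$, followed by $y_1$.
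If the player has stayed at $1$, her next action is $x^+$ with probability at least $b/L$.
In that round and the following one, they play $y^+$.

Each round is free of a switch with probability at least $1/2$.
Thus $(\ba^+,\ba^+)$ is reached within six rounds with probability bounded below independently of $H$.
By reflection, the same holds for $(\ba^-,\ba^-)$ in phase $-$.
Repeating these attempts, the co-players reach $Z$ from every state in expected time $O(1)$.
Lemma \ref{lem:hit} gives $\shr(\sigma_H)=O(1/H)$.
\end{proof}

\subsection{One-dimensional transitions}
\begin{proof}[Proof of Theorem \ref{thm:two}(ii)]
Let $K:=\sqrt H$, with $H$ large.
For $\ba=(x,y)$, define
\begin{align}
e(\ba,k):=\begin{cases}
\lambda(\ba)&(k=x),\\
-\lambda(\ba)&(k\neq x,\ x\text{ indefinite}),\\
\operatorname{sgn}(x-k)&(k\neq x,\ x\text{ positive or negative}).
\end{cases}
\label{eq:phase}
\end{align}
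Put $\kappa:=K$ if indefinite actions exist, and $\kappa:=2$ otherwise.
A step $(\ba,k)$ of phase $+$ has rank $0$ for $k\leq p$, and rank $\kappa+2(k-p-1)$ for $k>p$.
Ranks in phase $-$ are given by reflection, so we may take $R=K+2L$.

The moves in phase $+$ are given in the following table, where up and down mean $x+1$ and $x-1$.
\begin{center}
\begin{tabular}{l|p{4.3cm}|l|l}
Last profile&Regular move&Switch&Slack\\ \hline
$x$ positive&if $y\neq y'$ and $x>1$, down with probability $1/K$; else stay&up&$B(\ba)$\\
$x$ indefinite, $\lambda=+$&stay&down&$B(\ba)$\\
$x$ indefinite, $\lambda=-$&up with probability $\theta_x$; else down&stay&$1+B(\ba)$\\
$x$ negative&down&stay&$2+B(\ba)$
\end{tabular}
\end{center}
Here $\theta_{p+1}:=(K-1)/(K+2)$, and $\theta_x:=1/4$ for $x>p+1$.
These values lower the rank by exactly one on average, which gives the third slack.
All slacks lie in $[0,2]$.
By Eq.~(\ref{eq:phase}), the regular moves have phase $+$ and the switches have phase $-$.
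So $\sigma_H$ is well defined and one-dimensional.

We call a state \emph{good} if it has phase $+$ and $x\geq\min\{p+1,q-1\}$, or phase $-$ and $x\leq\max\{p+1,q-1\}$.
A switch in either of the first two rows of the table leads to a good state.
In particular, every switch made in $Z$ does so.
We bound the hitting time of $Z$ in three steps.

\emph{Step 1.}
Start in a good state of phase $+$, and suppose that only regular moves are made.
We claim that the co-players have a procedure of expected length $O(K)$ which ends at $(\ba^+,\ba^+)$ with probability $1-O(1/K)$.

First let $x^+$ be indefinite, so that the starting action exceeds $p$.
From a negative action, the player moves down surely.
At an indefinite action with label $+$, she stays, and the co-players can use that round to produce label $-$.
At an indefinite action with label $-$, she moves up with probability at least $1/4$.
If that action exceeds $p+1$, she moves down with probability $3/4$.

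The co-players can therefore fix a path to $x^+$ through actions above $p$, choose their actions to give label $-$ along it, and play $y^+$ at the planned arrival and once more.
If the player is already at $x^+$ with label $-$, the path goes up and then down.
This attempt takes at most $L+1$ rounds and succeeds with probability at least $4^{-L}$.
They repeat it until it succeeds or a positive action is played, which takes $O(1)$ rounds on average.
A positive action can be entered only from $p+1$, with probability at most $3/K$ per round.
So the failure probability is $O(1/K)$.

Now let $x^+$ be positive.
The starting action is at least $p\geq x^+$.
While the action exceeds $p$, the same kind of attempt brings the player down to $p$ with probability at least $4^{-L}/K$.
She therefore reaches $p$ in $O(K)$ rounds on average.
From then on, the co-players change their action in every round, and she descends by one action every $O(K)$ rounds on average.
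As soon as she has played $x^+$, they repeat $y^+$.
She stays for the next two rounds with probability at least $1-2/K$.
This proves the claim.

\emph{Step 2.}
Start in a state of phase $+$ which is not good.
The player's action is positive and remains so under regular moves.
Hence the first switch leads to a good state.
Unless a switch occurs earlier, the co-players bring her to action $1$ in $O(K)$ rounds on average, and then repeat $y_1$.
By Eq.~(\ref{eq:eta}), a switch now has probability at least $b/(2H)$ per round.
A good state is thus reached in expected time $O(H)$.

\emph{Step 3.}
Under $\sigma_H$, a switch interrupts the procedure of Step 1 with probability $O(K/H)=O(1/K)$.
After a failure or an interruption, the co-players return to a good state by Step 2 and try again, using the reflected procedures in phase $-$.
The expected number of unsuccessful trials is $O(1/K)$.
From a good state, they therefore reach $Z$ in expected time $\tau=O(K+H/K)=O(\sqrt H)$.
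From any other state, the expected time is finite.
Lemma \ref{lem:hit} gives $\shr(\sigma_H)=O(H^{-1/2})$.
\end{proof}

\section{A lower bound for every memory length}
\label{sec:finite}
The strategies of Theorem \ref{thm:two} obtain small shrinkage at the cost of a large error.
For almost every $B$, this cost cannot be avoided with any fixed memory.

\begin{theorem}
\label{thm:finite}
Assume (A).
Suppose that $B(\ba^+)>0>B(\ba^-)$, that $y^+\neq y^-$, and that $B(\ba^+)/B(\ba^-)$ is irrational.
Let $\gamma_n>0$ be the minimum of $|iB(\ba^+)+jB(\ba^-)|$ over integers $i,j\geq0$ with $1\leq i+j\leq2^n$.
Then, for $n\geq1$, every memory-$n$ strategy $\sigma$ controlling $B$ satisfies
\begin{align}
\shr(\sigma)\geq\frac{\gamma_n^2}{2^{4n+6}\,W\,(D(\sigma)+W)}.
\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
Let $\nu\in F(\sigma)$ and $\epsilon:=\|\nu-v(\ba^+,\ba^-)\|_1$.
We show that $\epsilon$ is at least the right-hand side of Eq.~(\ref{eq:lower}).
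Since $\gamma_n\leq W$, this is immediate unless $(n+1)\epsilon\leq2^{-n-2}$, which we now assume.

Consider a play with limit distribution $\nu$.
Let $\pi$ be a limit point of the time-averaged distributions of $n+1$ consecutive profiles.
Each coordinate has distribution $\nu$ under $\pi$, and the first $n$ coordinates have the same joint distribution as the last $n$.
Since moves are simultaneous,
\begin{align}
\pi(w,(k,y))=\sigma(k|w)\sum_{z\in X}\pi(w,(z,y))\qquad(\forall w\in\mathcal{A}^n).
\label{eq:simul}
\end{align}

Regard each word in $\{\ba^+,\ba^-\}^{n+1}$ as a directed edge from its first $n$ letters to its last $n$ letters.
Call it \emph{heavy} if its probability is at least $\rho:=2^{-2n-3}$.
All other words in $\mathcal{A}^{n+1}$ together have probability at most $2^{n+1}\rho+(n+1)\epsilon\leq2^{-n-1}$.

The heavy edges contain a cycle.
Otherwise, some function $g:\{\ba^+,\ba^-\}^n\to\{0,\dots,2^n-1\}$ would increase strictly along every heavy edge.
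Extend $g$ by zero to $\mathcal{A}^n$.
Its mean increment under $\pi$ is zero, yet it is at least $3/4-2^n\cdot2^{-n-1}>0$, a contradiction.

Fix a simple heavy cycle, of length $\ell\leq2^n$, and let $(w,\ba^\pm)$ be one of its edges.
For $k\neq x^\pm$, the profile $(k,y^\pm)$ is neither $\ba^+$ nor $\ba^-$, because $y^+\neq y^-$.
By Eq.~(\ref{eq:simul}),
\begin{align}
1-\sigma(x^\pm|w)\leq\epsilon/\rho.
\end{align}
Take a vertex of the cycle as the initial history.
Let the co-players play their part of the cycle $m$ times, for $T=m\ell$ rounds.
The player departs from the cycle with probability at most $T\epsilon/\rho$.
If she does not, the sum of $B$ is a fixed number of absolute value at least $m\gamma_n$.
Any two possible sums differ by at most $2WT$.
Therefore
\begin{align}
D(\sigma)\geq m\gamma_n-2Wm^24^n\epsilon/\rho.
\end{align}
Choose $m=\lfloor2D(\sigma)/\gamma_n\rfloor+1$, so that $D(\sigma)\leq m\gamma_n/2$.
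Then $\epsilon\geq\gamma_n/(2^{4n+5}Wm)$.
Since $m\leq2(D(\sigma)+W)/\gamma_n$, the bound follows.
\end{proof}

The hypothesis holds for Lebesgue-almost every $B$ satisfying (A), as one sees by taking $\ba^+=(1,y)$ and $\ba^-=(L,y')$ with $y\neq y'$.
Combining Theorems \ref{thm:two} and \ref{thm:finite}, for such $B$ and every fixed $n\geq2$ we obtain
\begin{align}
\inf\{\shr(\sigma):\sigma\text{ has memory }n,\ D(\sigma)\leq D\}=\Theta(1/D)\qquad(D\to\infty),
\end{align}
with constants depending on $B$ and $n$.
For $n=1$, under the hypothesis of Theorem \ref{thm:one}(i), the same infimum stays at least $b/(4W)$.

\section{Discussion}
\label{sec:discussion}
The closest earlier work is Ref.~\cite{Ued2023}, whose one-dimensional ZD strategies make the whole action set available.
Theorems \ref{thm:one} and \ref{thm:example} show that this does not suffice to avoid shrinkage, and that no other choice of memory-one transitions does.
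Theorem \ref{thm:two}(ii) shows that the proposal succeeds to any desired accuracy once the player recalls one more round.

There is no conflict with results stating that longer memory is unnecessary.
Press and Dyson showed that the opponent of a fixed memory-one strategy gains nothing from longer memory \cite{PreDys2012}, whereas we vary the memory of the controlling player.
The theorem of Ref.~\cite{DimMcA2025} concerns the set of enforceable relations.
Here the relation is fixed, and memory changes the set of outcomes that remain possible.
Ueda recently asked how to obtain ZD strategies with a small error bound \cite{Ued2026}.
Theorem \ref{thm:finite} shows that, for almost every $B$, a small error has a cost in feasible outcomes.

The closed convex hull of $F(\sigma)$ corresponds to the asymptotic menu of Ref.~\cite{ACS2024}.
Theorem 3.3 there states that a closed convex set is the menu of some algorithm exactly when it contains, for each mixed action of the opponent, a product distribution with that marginal.
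The set $S$ has this property.
Those algorithms depend on the horizon, observe mixed actions and use the whole history.
We borrow their view of a strategy as a set of outcomes from which the opponent chooses.

Two other ingredients have earlier sources.
Equation (\ref{eq:ZD2}) is a variant of the telescoping identity behind ZD strategies \cite{Aki2016,McAHau2016}, other extensions of which to longer memory appear in Refs.~\cite{Ued2021,Ued2022c,GNH2024}.
The graph in Section \ref{sec:finite} is a de Bruijn graph, a standard tool for games with bounded recall \cite{Leh1988}.

\section{Concluding remarks}
\label{sec:conclusion}
Under assumption (A), two is the least memory length which allows arbitrarily small shrinkage in every finite game.
This remains true when the transitions must be one-dimensional in an order of our choice.
For almost every $B$, memory two with unrestricted transitions already attains the best order of shrinkage, as a function of the error, that any fixed memory length allows.

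Two groups of questions remain open.
The first concerns one-dimensional strategies.
We do not know whether the exponent $1/2$ in Theorem \ref{thm:two}(ii) is optimal, since our lower bound has exponent $1$.
Our construction also sorts the actions by the sign of $B$, and we have not determined the memory needed when their order is prescribed.

The second concerns the speed of the constructions.
They stay in one phase for a time of order $D$, and we have not optimized the dependence of the constants on the game.
It would be useful to know the corresponding bounds for discounted games, where such waiting is costly.

\begin{thebibliography}{99}
\bibitem{PreDys2012} W.~H. Press, F.~J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA 109 (2012) 10409--10413.
\bibitem{HWTN2014} C. Hilbe, B. Wu, A. Traulsen, M.~A. Nowak, Cooperation and control in multiplayer social dilemmas, Proc. Natl. Acad. Sci. USA 111 (2014) 16425--16430.
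\bibitem{McAHau2016} A. McAvoy, C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA 113 (2016) 3573--3578.
\bibitem{Ued2022b} M. Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. 91 (2022) 084801.
\bibitem{Ued2026} M. Ueda, Performance of zero-determinant strategies in repeated games without discounting, arXiv:2610.02645 (2026).
\bibitem{Ued2021} M. Ueda, Memory-two zero-determinant strategies in repeated games, R. Soc. Open Sci. 8 (2021) 202186.
\bibitem{Ued2022c} M. Ueda, Controlling conditional expectations by zero-determinant strategies, Oper. Res. Forum 3 (2022) 48.
\bibitem{GNH2024} N.~E. Glynatsi, M.~A. Nowak, C. Hilbe, Conditional cooperation with longer memory, arXiv:2402.02437 (2024).
\bibitem{DimMcA2025} N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828 (2025).
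\bibitem{Ued2023} M. Ueda, On the implementation of zero-determinant strategies in repeated games, arXiv:2306.05597 (2023).
\bibitem{McANow2019} A. McAvoy, M.~A. Nowak, Reactive learning strategies for iterated games, Proc. R. Soc. A 475 (2019) 20180819.
\bibitem{ACS2024} E.~R. Arunachaleswaran, N. Collina, J. Schneider, Pareto-optimal algorithms for learning in games, arXiv:2402.09549 (2024).
\bibitem{Aki2016} E. Akin, The iterated Prisoner's Dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems, De Gruyter, 2016, pp. 77--107.
\bibitem{Gal1957} D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073--1082.
\bibitem{Leh1988} E. Lehrer, Repeated games with stationary bounded recall strategies, J. Econ. Theory 46 (1988) 130--144.
\end{thebibliography}

\end{document}
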